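# The Price of Energy Saving in Crane Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A crane with a flywheel can lift a container with the energy recovered from lowering the previous one, provided that it travels at most a distance $e$, the energy buffer, in between. Gao et al. introduced the problem of ordering $n$ jobs on a line so that few lifts need fresh energy. We ask how much extra travel this objective can force, and we determine the worst-case ratio up to an additive constant. Suppose that a schedule may use $\alpha\ge1$ times the minimum energy. In the worst case over all jobs and buffers, the shortest such schedule is longer than an unrestricted shortest schedule by the factor

$$\sqrt n\cdot\max_{R=2,3,\dots}\frac{R-\alpha}{(R-1)\sqrt{2R}}+O(1),$$

uniformly in $\alpha$. Thus minimum energy costs a factor $\frac12\sqrt n+O(1)$ in travel, and the best ratio that can be guaranteed for both objectives at once is $\frac13(2n)^{1/3}+O(1)$. The upper bound comes from a polynomial-time algorithm that rearranges any given schedule. Next, we show that the worst-case factor is $2e+O(1)$ when the buffer is fixed and $n$ is unrestricted. Finally, we determine the order of the travel cost of minimum energy when the loss within the buffer is any convex function of the distance.

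## 1 Introduction

Gantry cranes in container terminals spend much of their energy on lifting. A flywheel can store the energy released when a container is lowered, but only briefly [4]. Gao et al. [5] modeled this by an energy buffer: a lift is free if it takes place close enough to the previous drop. Their objective counts the lifts that are not free. It charges the same for an empty move just beyond the buffer as for one across the whole storage area. A terminal also needs its crane to finish quickly, so it is natural to ask whether a schedule with low energy consumption can always be made short.

Each objective has been studied on its own. Gilmore and Gomory [6] solved a sequencing problem that includes minimizing the travel of a crane on a line, and Atallah and Kosaraju [1] gave a faster algorithm for this case. Vairaktarakis [13] proved that the bottleneck version of the Gilmore–Gomory problem is NP-complete, and Kao and Sanghi [8] gave an approximation algorithm for it. For energy, Gao et al. [5] gave polynomial algorithms for zero buffer, for bounded buffer and processing lengths, and for acyclic instances. In other crane models, He et al. [7] and Barbosa et al. [2] explored the trade-off between time and energy computationally, and Weckenborg et al. [14] minimized energy in a steel coil storage. Roth et al. [11] studied travel time and regenerative energy in railway timetables. We know of no earlier worst-case analysis relating travel to energy in the buffer model. Our question follows Stein and Wein [12], who proved the existence of machine schedules that are within constant factors of optimal for two objectives at once. Our examples resemble those of Reingold and Tarjan [10] for greedy matching, in which a preference for short edges creates long ones.

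In the buffer model, no such pair of constant factors exists. We find the worst-case trade-off for every energy factor $\alpha$, including its leading constant. The proof also identifies the source of the conflict. Up to a constant multiple of the shortest length, all necessary travel consists of repeated passes between places that are spanned by many long jobs.

**Paper Organization.** Section 2 defines the price of energy saving and states the main theorem. Section 3 proves its lower bound, and Section 4 presents the algorithm behind its upper bound. Section 5 treats small buffers and short jobs. Section 6 replaces the abrupt loss of energy by a gradual one, and Section 7 concludes.

## 2 Problem Formulation

We use the model of [5]. An instance consists of an integer buffer $e\ge0$ and $n$ jobs. Job $j$ moves a container from an integer slot $s_j$ to an integer slot $t_j\ne s_j$ and has processing length $l_j=|s_j-t_j|$. A schedule $\pi=(j_1,\dots,j_n)$ is an order of the jobs. We call the empty move from $t_{j_i}$ to $s_{j_{i+1}}$ a *hop*. The energy and the length of $\pi$ are

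$$E(\pi)=1+\#\{i:|t_{j_i}-s_{j_{i+1}}|>e\},\qquad L(\pi)=\sum_j l_j+\sum_{i<n}|t_{j_i}-s_{j_{i+1}}|.$$

Let $E^*$ and $L^*$ be their minimum values, taken separately.

For example, let $e=3$, with two jobs from slot 1 to slot 5 and two from slot 8 to slot 12. Processing them from left to right gives energy 3 and length 27. Energy 2 is possible only by alternating between the two kinds, which gives length 33.

**Definition 1.** For $\alpha\ge1$, the *$\alpha$-price* of an instance is the minimum of $L(\pi)/L^*$ over schedules with $E(\pi)\le\alpha E^*$. Let $\rho(n,\alpha)$ be its supremum over all instances with at most $n$ jobs and any buffer. Put

$$c(\alpha)=\max_{R=2,3,\dots}\frac{R-\alpha}{(R-1)\sqrt{2R}}.$$

The function $c$ is positive and piecewise linear, and $c(1)=1/2$.

**Theorem 2.** *For all $n\ge1$ and $\alpha\ge1$,*

$$c(\alpha)\sqrt n-2\le\rho(n,\alpha)\le c(\alpha)\sqrt n+22.$$

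*Moreover, given any schedule $\pi$ and a rational $\alpha\ge 1$, one can find in polynomial time a schedule with energy at most $\alpha E(\pi)$ and length at most $(c(\alpha)\sqrt n+22)L^*$.*

**Corollary 3.** *Over all instances with at most $n$ jobs, the supremum of $\min_\pi\max\{E(\pi)/E^*,\,L(\pi)/L^*\}$ is $\frac13(2n)^{1/3}+O(1)$.*

The corollary is derived in Appendix A. The algorithm does not itself minimize energy. It can be applied to the output of any exact or heuristic method, including those of [5].

We measure length by counting crossings, as in [1, 6]. *Cell* $x$ is the unit segment between slots $x$ and $x+1$, and $[u,v)$ denotes the cells $u,\dots,v-1$. Let $W$ be the number of cells between the leftmost and rightmost slots in use. Let $\mu^+(x)$ and $\mu^-(x)$ count the jobs that cross cell $x$ rightward and leftward, and put

$$\mu(x)=\max\{\mu^+(x),\mu^-(x)\},\qquad B=\sum_x\max\{\mu(x)-1,0\}.$$

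The crane crosses each of the $W$ cells at least once. Its crossings of cell $x$ alternate in direction, so there are also at least $2\mu(x)-1$ of them. Hence

$$L^*\ge W+2B.\tag{1}$$

## 3 Instances with a High Price

In this section, we prove the lower bound of Theorem 2.

For integers $R\ge2$ and $K,q,d\ge1$, the instance $J(R,K,q,d)$ is built from segments numbered $0,\dots,(R-1)q$ from left to right. Consecutive segments are at distance $d$. The $R$ segments whose numbers are divisible by $q$ are *long* and have length $e+1$. The others have length 1. Each segment carries $K$ jobs from its left end to its right end, so there are $N=K((R-1)q+1)$ jobs.

The segments have total length $Re+(R-1)q+1$. Finishing them one at a time from left to right gives

$$L^*\le(R-1)qd+2KRe+2N.\tag{2}$$

Alternatively, the crane can make $K$ *sweeps*, each processing one job of every segment from left to right. If $d\le e$, this shows that $E^*\le K$.

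**Lemma 4.** *If a schedule of $J(R,K,q,d)$ has at most $H-1$ hops longer than $e$, its length is at least $2(RK-H)qd-L^*$. This remains true if some jobs on the unit segments are reversed.*

The proof is in Appendix B.

Choose $R$ attaining $c(\alpha)$, so that $R>\alpha$. If $n<2R$, then $c(\alpha)\sqrt n<1$ and the lower bound is trivial. Otherwise take

$$K=\left\lfloor\sqrt{\frac n{2R}}\right\rfloor,\qquad q=\left\lfloor\frac{\sqrt{2Rn}-1}{R-1}\right\rfloor,\qquad d=e.$$

Then $K,q\ge1$ and $N\le n$. Both $X=(R-1)q$ and $Z=2KR$ are at least $\sqrt{2Rn}-2R$. Apply Lemma 4 with $H=\alpha K$, use (2), and let $e\to\infty$. We obtain

$$\rho(n,\alpha)+1\ge\frac{R-\alpha}{R(R-1)}\cdot\frac{XZ}{X+Z}\ge\frac{R-\alpha}{R(R-1)}\cdot\frac{\sqrt{2Rn}-2R}{2}\ge c(\alpha)\sqrt n-1.$$

## 4 Shortening a Schedule within an Energy Budget

In this section, we prove the upper bound. We split a schedule into pieces that each need one unit of energy, and bound the necessary travel in terms of where these pieces start and end. We then move their starts and ends until long jobs block further progress. Finally, we spend the additional energy on cutting the longest passes between the blocking places.

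### 4.1 From Path Covers to Schedules

We begin with the path cover formulation of [5].

**Definition 5.** A *run* is a nonempty sequence of jobs whose hops have length at most $e$. It *starts* at the origin of its first job and *ends* at the destination of its last. A *cover* is a partition of the jobs into runs. Its *profile* is

$$h(x)=\#\{\text{runs with start}\le x\}-\#\{\text{runs with end}\le x\},$$

and we write $\|h\|=\sum_x|h(x)|$.

A schedule of energy $K$ splits into a cover with $K$ runs. If $h(x)\ge k$, at least $k$ runs satisfy $\text{start}\le x<\text{end}$. Let $F\le ne$ be the total length of the hops inside the runs. Then

$$\|h\|\le\sum_{\text{runs}}|\text{end}-\text{start}|\le\min\{KW,\ L^*+F\}.\tag{3}$$

**Lemma 6.** *From a cover with $K$ runs and profile $h$, one can compute in polynomial time a schedule with energy at most $K$ and length at most $2\|h\|+10L^*$.*

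Appendix C gives an uncrossing proof, in the spirit of subtour patching for Monge matrices [3, 6]. For $e=0$, the lemma and (3) already give length at most $12L^*$. We assume $e\ge1$ for the rest of this section.

### 4.2 Tight Covers

For $k\ge1$, a *level-$k$ interval* is a maximal interval of cells on which $h\ge k$, or a maximal one on which $h\le-k$. We call it positive or negative accordingly. The lengths of all level intervals sum to $\|h\|$. A cover with $K$ runs has at most $K$ level intervals, because each contributes 2 to the total variation of $h$, which is at most $2K$.

**Definition 7.** A cover is *tight* if every positive level-$k$ interval $[p,p')$ satisfies the following conditions, and every negative one satisfies them with $-h$ in place of $h$.

1. If $h\ge1$ on $[p,p+2e)$, then at least $k-1$ jobs longer than $e$ cross all of $[p,p+e)$.
2. If $h\ge1$ on $[p'-2e,p')$, then at least $k-1$ jobs longer than $e$ cross all of $[p'-e,p')$.

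We say that an operation *shrinks* the profile if, at every cell, the new value lies between zero and the old value, inclusive.

**Lemma 8.** *Every cover can be made tight in polynomial time, shrinking its profile and without increasing its number of runs.*

The proof is in Appendix D. It uses exchanges between two different runs, which cannot create a cycle.

### 4.3 Barriers and Corridors

**Definition 9.** Let $k\ge3$. A *$k$-barrier* is a maximal interval of cells on which $\mu\ge k-1$, provided that it has at least $e$ cells. A *$k$-corridor* is the interval between two consecutive $k$-barriers. A $k$-corridor $[u,v)$ is *occupied* by a cover if $v-u\ge3e$ and $[u-e,v+e)$ lies in one level-$k$ interval.

Barriers and corridors depend only on the instance. Those of different levels are counted separately, even if they consist of the same cells. Cell $x$ lies in barriers of at most $\max\{\mu(x)-1,0\}$ levels, so

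$$\text{the total length of all barriers is at most }B.\tag{4}$$

Shrinking the profile never makes a corridor occupied. We order the corridors by decreasing length, breaking ties by decreasing level and then from left to right.

**Lemma 10.** *If a tight cover has $K$ runs and its occupied corridors have total length $S$, then $\|h\|\le S+2L^*+2eK$.*

**Lemma 11.** *Let $C$ be the first occupied corridor of a tight cover. One can split one run into two so that the profile shrinks and $C$ is no longer occupied.*

The proofs are in Appendices E and F.

### 4.4 The Algorithm

**Algorithm 1.** The input is a schedule $\pi$ and a factor $\alpha$. Put $K=E(\pi)$ and $z=\lfloor\alpha K\rfloor-K$.

1. Compute a shortest schedule. If its energy is at most $\alpha K$, return it.
2. Split $\pi$ into $K$ runs and make the cover tight.
3. Repeat $z$ times, stopping early if no corridor is occupied: apply Lemma 11 and make the cover tight again.
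4. Return the schedule given by Lemma 6.

**Correctness.** The output has energy at most $K+z\le\alpha K$. To bound its length, we may assume that Step 1 does not return. The shortest schedule then has at least $K+z$ hops longer than $e$, so $e(K+z)\le L^*$. By Lemmas 6 and 10, the output has length

$$L\le2S+18L^*,\tag{5}$$

where $S$ is the total length of the corridors that are occupied after Step 3.

List, in order, the corridors that are occupied after Step 2. Each round of Step 3 vacates the first one that is still occupied. If the list has at most $z$ entries, then $S=0$ and we are done. Otherwise let $\tau\le W$ be the length of entry $z+1$, and put

$$Y=\sum_{C\text{ in the list}}\min\{|C|,\tau\},\qquad T=Y-(z+1)\tau.$$

The first $z$ entries are vacated, so $S\le T+\tau$, and (5) gives $L\le2T+20L^*$. It remains to show that $\beta=2T/L^*$ is at most $c(\alpha)\sqrt n+2$.

Consider the cover after Step 2. Assign each listed $k$-corridor to the level-$k$ interval that contains it. This forms at most $K$ nonempty groups. Suppose that group $i$ has $R_i-1$ corridors and contributes $y_i$ to $Y$. We use three bounds.

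- The corridors of a group are disjoint, so $y_i\le W$. Also $y_i\le(R_i-1)\tau$.
- Take the $e$ cells before each corridor of group $i$ and the $e$ cells after its rightmost corridor. These blocks lie in the group's level interval and in $R_i$ distinct barriers of that level. Level intervals of the same level are disjoint, so (4) gives $e\sum_iR_i\le B$.
- By (3), $Y\le\|h\|\le L^*+ne$.

Write $c=c(\alpha)$. Since $z+1\ge(\alpha-1)K$, the first two bounds and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
T&\le\sum_i\bigl(y_i-(\alpha-1)\tau\bigr)\le\sum_i y_i\,\frac{R_i-\alpha}{R_i-1}\le c\sum_i y_i\sqrt{2R_i}\\
&\le c\sqrt{2W}\sum_i\sqrt{y_iR_i}\le c\sqrt{2WB}\,\sqrt{Y/e}.
\end{aligned}
$$

By (1), $2\sqrt{2WB}\le L^*$, so $\beta\le c\sqrt{Y/e}$. We may assume $\beta>2$. As $L^*=2T/\beta\le2Y/\beta$, the third bound yields $Y(1-2/\beta)\le ne$. Therefore

$$(\beta-2)^2\le\beta^2(1-2/\beta)\le c^2n,$$

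as required. Taking $\pi$ to have minimum energy proves the upper bound on $\rho(n,\alpha)$.

**Time Complexity.** Gilmore and Gomory [6] find in polynomial time a cyclic order of jobs on a line with minimum total hop length. For Step 1, we try every choice of first and last job, add a dummy job from the last destination to the first origin, solve the cyclic problem, and delete the dummy. The best resulting schedule is a shortest one.

Step 3 is reached only if $\alpha K<n$, so it has fewer than $n$ rounds. The functions $h$ and $\mu$ change only at job endpoints. Thus there are $O(n^2)$ barriers and corridors, and each round takes polynomial time even if slots are given in binary. This completes the proof of Theorem 2.

## 5 When the Buffer is Small or the Jobs are Short

The instances of Section 3 mix jobs much shorter than the buffer with jobs longer than it. In this section, we show that a high price requires both kinds. Let $\bar l$ be the average processing length.

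**Theorem 12.**

1. *Every schedule can be rearranged in polynomial time, without increasing its energy, to have length at most $(2e/\bar l+12)L^*$.*
2. *If $l_j\le e$ for every job, the same holds with length at most $16L^*$.*
3. *For fixed $e\ge3$ and $\alpha\ge1$, the supremum of the $\alpha$-price over instances with buffer $e$ and any number of jobs lies between $2e-5$ and $2e+12$.*

Part 1 follows from Lemma 6, (3) and $L^*\ge n\bar l$. Since $\bar l\ge1$, it also gives the upper bound in part 3.

For part 2, run Algorithm 1 with $\alpha=1$. If Step 1 does not return, then $eK\le L^*$. No job is longer than $e$, so in a tight cover every interval of level at least 2 is shorter than $2e$. Hence $\|h\|\le W+2eK\le3L^*$, and Lemma 6 gives the bound.

For the lower bound in part 3, take $J(R,K,K,e-2)$ with $K$ odd and $R>\alpha$, and reverse $(K-1)/2$ jobs on each unit segment. Every hop of a sweep has length at most $e$, so $E^*\le K$. A unit segment can now be finished without empty travel, so $L^*\le(R-1)K^2+O(KRe)$. By Lemma 4, the $\alpha$-price is at least

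$$\frac{2(R-\alpha)K^2(e-2)}{(R-1)K^2+O(KRe)}-1.$$

Letting $K\to\infty$ and then $R\to\infty$ gives $2e-5$.

## 6 Crane Scheduling with Gradual Energy Loss

Gao et al. [5] treat the loss of stored energy as abrupt and suggest studying other consumption functions. In this section, we show how the price depends on this assumption.

Let $e\ge1$, and let $g:[0,1]\to[0,1]$ be convex with $g(0)=0$. A lift after a hop of length $d\le e$ now costs $g(d/e)$, and every other lift costs 1. The original model is $g=0$. Let $\rho_g(n)$ be the supremum of the 1-price for this energy function, over all instances with at most $n$ jobs.

By convexity, $g(u)/u$ is nondecreasing and $g(u)\le u$. Let $\kappa$ be the largest integer $k\le\sqrt n$ with $n\,g(k^2/n)\le k$. The value $k=1$ always qualifies.

**Theorem 13.** *For every such $g$ and every $n$,*

$$\kappa/17-1\le\rho_g(n)\le2\kappa+14.$$

*In particular, $\rho_g$ is bounded if and only if $g$ has positive right derivative at zero. For $g(u)=u^p$ with $p\ge1$, we have $\rho_g(n)=\Theta\bigl(n^{(p-1)/(2p-1)}\bigr)$.*

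**Upper Bound.** Put $\Lambda=L^*/e$. A lift after a hop of length $d$ costs at most $d/e$, so the minimum energy is at most $1+\Lambda$. Split a schedule of minimum energy at its hops longer than $e$, obtaining $K$ runs whose hops have total length $F$. Then $K\le1+\Lambda$. Jensen's inequality, applied to these hop lengths padded with zeros to $n$ terms, gives

$$n\,g\bigl(F/(ne)\bigr)\le\Lambda.\tag{6}$$

Let $k=\kappa+1$. We claim that $\|h\|\le(k+1)L^*$. By (3), this holds if $\Lambda\le k$ or $F\le kL^*$. If both fail, then

$$1\ge F/(ne)>k\Lambda/n>k^2/n.$$

Thus $k<\sqrt n$, and the maximality of $\kappa$ gives $n\,g(k^2/n)>k$. Since $g(u)/u$ is nondecreasing, the left side of (6) exceeds $(\Lambda/k)\,k=\Lambda$, a contradiction.

The construction in Lemma 6 does not increase the new energy either, as shown in Appendix C. It therefore gives a schedule of minimum energy and length at most $(2\kappa+14)L^*$.

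**Lower Bound.** We may assume $\kappa\ge4$. Let $e$ be a multiple of $2n$, and take $J(2,\kappa,q,d)$ with

$$q=\lfloor n/\kappa\rfloor-1,\qquad d=e\kappa^2/(2n).$$

This instance has at most $n$ jobs, and $n/(2\kappa)\le q\le n/\kappa$. The hops of one sweep cost

$$q\,g(d/e)\le\frac n{2\kappa}\,g(\kappa^2/n)\le\frac12.$$

So the minimum energy is at most $3\kappa/2$, and Lemma 4 applies with $H=3\kappa/2$ to every schedule attaining it. With (2), the price is at least

$$\frac{\kappa\,qd}{qd+4\kappa e+2n}-1.$$

Since $qd\ge\kappa e/4$, letting $e\to\infty$ gives $\kappa/17-1$.

The last two statements of the theorem follow by writing the condition on $k$ as $k\,g(u)/u\le1$, where $u=k^2/n$.

## 7 Conclusion

We have determined, up to an additive constant, the worst-case factor by which an energy budget lengthens the route of a single crane on a line. It has order $\sqrt n$ for every constant energy factor. It is bounded if no job is longer than the buffer, or if the average job length is at least a fixed fraction of the buffer. Under convex gradual loss, the price of minimum energy is governed by how slowly the flywheel loses energy at first.

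It remains open whether an $O(\sqrt n)$ bound holds for every nondecreasing loss function. Our uncrossing step uses convexity and does not settle this. Two-dimensional storage areas and containers of different weights are further directions.

## A Proof of Corollary 3

Write the term defining $c(\alpha)$ as

$$\frac R{R-1}\cdot\frac{R-\alpha}{\sqrt2\,R^{3/2}}.$$

Only $R>\alpha$ matters, so the first factor is $1+O(1/\alpha)$. Over real $R$, the second factor has maximum $\sqrt{2/(27\alpha)}$, attained at $R=3\alpha$. Rounding $3\alpha$ up changes it by a factor $1-O(1/\alpha)$. Hence

$$c(\alpha)=\sqrt{\frac2{27\alpha}}\,\bigl(1+O(1/\alpha)\bigr).$$

For large $n$, put $\alpha_0=\frac13(2n)^{1/3}$. Theorem 2 gives $\rho(n,\alpha_0)=\alpha_0+O(1)$. So every instance has a schedule with both ratios at most $\alpha_0+O(1)$. In some instance, every schedule has energy ratio above $\alpha_0$ or length ratio at least $\alpha_0-O(1)$. ∎

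## B Proof of Lemma 4

Close the schedule with a hop from its last destination to its first origin. This adds at most $W\le L^*$ to the length. The resulting tour crosses every cell equally often in both directions, and it has at most $H$ hops longer than $e$.

A long segment is crossed rightward by $K$ jobs and leftward by none, and no job endpoint lies in its interior. So at least $K$ leftward hops span the whole segment, and each of them is longer than $e$.

A hop spanning $m\ge1$ long segments has length at least $(m-1)qd$. There are at most $H$ such leftward hops, and their values of $m$ sum to at least $RK$. Thus the leftward travel is at least $(RK-H)qd$, and the length of the tour is twice its leftward travel. ∎

## C Proof of Lemma 6

Join the runs into a closed tour in any order. There are two kinds of hops: the *inner hops* of the runs and the $K$ added *links*.

Suppose that hops of one kind cross a cell $x$ at least three times in each direction. List them in tour order. If the second rightward hop precedes the second leftward hop, select the first two rightward hops and the second and third leftward hops. Otherwise do the same with the directions exchanged. We obtain hops $a_i\to b_i$, $i=1,\dots,4$, in tour order, with the first two opposite in direction to the last two. Replace them by the following hops of the same kind:

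$$a_1\to b_3,\qquad a_3\to b_1,\qquad a_2\to b_4,\qquad a_4\to b_2.$$

This is the double-bridge move [9]. If $X_i$ is the part of the old tour that follows the $i$th selected hop, the new tour visits $X_4,X_3,X_2,X_1$, each in its original direction. So it is still a single tour.

Each of the pairs $\{1,3\}$ and $\{2,4\}$ consists of a rightward hop $a\to b$ and a leftward hop $a'\to b'$, with $a,b'\le x<a',b$. Replacing them by $a\to b'$ and $a'\to b$ has two effects.

- The new displacements $b'-a$ and $b-a'$ lie between the old ones, $b'-a'$ and $b-a$, and have the same sum. Hence inner hops keep length at most $e$, and the sum of any convex function of their displacements does not increase.
- At a cell $y\le x$, the number of crossings by the pair changes from $\mathbf 1[a\le y]+\mathbf 1[b'\le y]$ to the absolute difference of these two terms. Cells $y\ge x$ are symmetric. So no cell gains crossings, and cell $x$ loses some.

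Crossing numbers change only at job endpoints. Hence each move lowers the total number of hop crossings of the at most $2n$ cells that begin at a job endpoint. After at most $2n^2$ moves, each kind crosses each cell at most twice in its less frequent direction.

The moves preserve the tails and heads of each kind, and therefore its net number of rightward crossings of each cell. This number is $-h$ for the links and $h-(\mu^+-\mu^-)$ for the inner hops. Summing over the $W$ cells, the final tour has length at most

$$
\begin{aligned}
\sum_x\Bigl(\mu^++\mu^-+(|h|+4)+(|h|+|\mu^+-\mu^-|+4)\Bigr)
&=2\|h\|+2\sum_x\mu(x)+8W\\
&\le2\|h\|+2B+10W.
\end{aligned}
$$

By (1), this is at most $2\|h\|+10L^*$. Deleting one link gives a schedule with energy at most $K$.

In the model of Section 6, the function $y\mapsto g(|y|/e)$ is convex on $[-e,e]$. So the total cost of the inner hops has not increased, while the first lift and the remaining links together cost at most $K$. ∎

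## D Proof of Lemma 8

Reflecting the line mirrors the profile and changes its sign. Reversing all jobs and reading all runs backward changes only its sign. By these symmetries, it suffices to treat a positive level-$k$ interval $[p,p')$ that violates condition 1 of Definition 7.

Since $h(p)>h(p-1)$, some run $P$ starts at $p$. At least $k-1$ other runs satisfy $\text{start}\le p<\text{end}$. As condition 1 fails, one of them, say $Q$, contains no job with origin at most $p$ and destination greater than $p+e$.

Let $j$ be the last job of $Q$ with $s_j\le p$. Then $t_j\le p+e$. Define $w$ as follows.

- If $j$ is the last job of $Q$, put $w=t_j$. Then $w>p$.
- Otherwise let $w$ be the origin of the next job. Then $w>p$ and $t_j\ge w-e>p-e$.

In both cases $|t_j-p|\le e$ and $p<w\le p+2e$.

Append $P$ to the part of $Q$ that ends with $j$, and keep the rest of $Q$, if any, as a separate run. The start at $p$ disappears, and either an end at $w$ disappears or a start at $w$ appears. Thus $h$ decreases by one on $[p,w)$ and is unchanged elsewhere. The violation includes the hypothesis $h\ge1$ on $[p,p+2e)$, so the profile shrinks. The number of runs does not increase.

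The sum of $|h|$ over the cells that begin at job endpoints is at most $2n^2$, and each exchange lowers it. So at most $2n^2$ exchanges produce a tight cover. ∎

## E Proof of Lemma 10

The intervals of levels 1 and 2 have total length at most $2W$. The level intervals shorter than $2e$ have total length at most $2eK$.

Let $I=[p,p')$ be any other level interval, and let $k\ge3$ be its level. By tightness, its first $e$ cells lie in a $k$-barrier, and so do its last $e$ cells. Hence every cell of $I$ lies in a $k$-barrier or in a $k$-corridor contained in $[p+e,p'-e)$.

Such a corridor is occupied if its length is at least $3e$. Otherwise we charge its length to the $e$ barrier cells just before it. These cells lie in $I$, and different corridors of level $k$ charge different barriers. So $|I|$ is at most the length of its occupied $k$-corridors plus four times the number of its cells in $k$-barriers.

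Summing over $I$ and using (4) and (1),

$$\|h\|\le S+4B+2W+2eK\le S+2L^*+2eK.\qquad∎$$

## F Proof of Lemma 11

Let $C=[u,v)$ have level $k$, and let $I$ be the level-$k$ interval containing $[u-e,v+e)$. By symmetry, assume that $I$ is positive. The interval $[u+e,v-e)$ has at least $e$ cells and meets no $k$-barrier. So it contains a cell $x$ with $\mu(x)<k-1$.

We first show that $h(x)=k$. Otherwise $x$ lies in a level-$(k+1)$ interval $[p,p')\subseteq I$. Since $p<v-e$ and $p'>u+e$, both $[p,p+2e)$ and $[p'-2e,p')$ lie in $I$. By tightness, each of $[p,p+e)$ and $[p'-e,p')$ lies in a $(k+1)$-barrier.

Every $(k+1)$-barrier lies in a $k$-barrier and therefore avoids $C$. As $p\le x<p'$, it follows that $p+e\le u$ and $p'-e\ge v$. Hence $C$ lies in a $(k+1)$-corridor $C'\subseteq[p+e,p'-e)$. This corridor is occupied, is at least as long as $C$, and has a higher level. That contradicts the choice of $C$.

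So $h(x)=k$. At least $k$ runs satisfy $\text{start}\le x<\text{end}$, but fewer than $k$ jobs cross $x$ rightward. Hence some run contains a hop $a\to b$ with $a\le x<b$. Since $b-a\le e$, we have $[a,b)\subseteq C$.

Split the run at this hop. The profile decreases by one on $[a,b)$, where it was positive, and is unchanged elsewhere. Now $h(x)=k-1$, so $C$ is no longer occupied. ∎
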